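# A Short Proof of the Quantum Advantage Dichotomy in Non-Interactive Source Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-interactive source simulation (NISS), two agents use an IID source $(X^d,Y^d)$ and private randomness to approximate a target distribution. Salehi, Shirani and Pradhan compared two extra resources for this task: one Bell state (EA-NISS) and one common random bit (CR-NISS). We give short proofs of their two theorems, correcting the second. Both proofs use one observation: the two scenarios obey the same formula, with vectors in $\mathbb R^3$ for the Bell state and scalars for the common bit. First, for every source, the feasible sets are equal whenever at least one output is binary. The original theorem assumes that both are. Second, if each output has at least three values and $X$ and $Y$ are independent, the CR-NISS set has measure zero within the EA-NISS set. The original statement omits independence, and we show that it fails for every dependent binary source. For these output alphabets, the inclusion is still strict for every binary source of full support.

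## I. Introduction

NISS asks which joint distributions two separated agents can produce from correlated samples without communicating. For classical sources, impossibility results come from maximal correlation [2] and from forward and reverse hypercontractivity [3]. An approximate form of the feasibility question is decidable [4], [5].

Entanglement can enlarge the feasible set. In the absence of a source, the sizes of the classical and quantum seeds needed for a target are governed by its nonnegative rank and its positive semidefinite rank, respectively [6]. Guha et al. [7] exhibited a ternary distribution that two qubits can generate and two classical bits cannot.

Salehi, Shirani and Pradhan [1] compared a Bell state with a common bit in the presence of a source. Their Theorem 1 says that the two are equivalent for binary outputs. Its proof occupies three appendices. It characterizes the feasible set for independent sources by Fourier expansion, and checks that Bell-state statistics lie in that set. It then patches together one classical protocol for each pair of source realizations, and time-shares between two extremal protocols. A footnote in [1] reports a Fourier-free argument of Hayashi for two-outcome measurements, which is not reproduced there and which we have not seen. Theorem 2 of [1] says that, for non-binary outputs, the classical set has measure zero in the quantum one. It is stated for all sources, and is supported by a rank-type constraint for independent sources.

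In this work, we write both scenarios in the same coordinates and compare them directly. The contributions are as follows.

- For every source, one binary output is enough to rule out a quantum advantage. Alice replaces her vectors by their signed lengths, and Bob projects his onto one direction. The only inequalities needed are the triangle and Cauchy–Schwarz inequalities, and the simulation is exact at each blocklength. (Theorem 1)
- For independent sources and outputs with at least three values each, we prove the measure-zero statement, with the measure specified. (Theorem 2)
- For the same outputs and dependent binary sources, the measure-zero statement is false, so Theorem 2 of [1] cannot be proved as printed. A quantum advantage remains when the source has full support. (Propositions 1 and 2)

Several ingredients are borrowed. Pauli coordinates are standard [9], and the description of quantum correlations by inner products goes back to Tsirelson [10]. The rank obstruction in Theorem 2 is that of [1, Example 1 and Proposition 4]; see also [8, Theorem 3] for a related rank criterion. Proposition 2 combines the example and support argument of [7] with reverse hypercontractivity [11], [12]. The main new step is the length-and-projection argument of Section III.

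## II. Preliminaries

### A. Problem Formulation

We use the model of [1]. The pairs $(X_i,Y_i)$ are IID with distribution $P_{X,Y}$ on $\{-1,1\}^2$. Alice sees $X^d$ and outputs $U\in\mathcal U$. Bob sees $Y^d$ and outputs $V\in\mathcal V$. Both alphabets are finite. As in [1], the output functions may be stochastic, that is, the agents have independent private randomness.

**Definition 1 (EA-NISS).** The agents share $|\Phi^+\rangle=(|00\rangle+|11\rangle)/\sqrt2$. They apply POVMs $(\Lambda_{1,z})_z$ and $(\Lambda_{2,z})_z$, with finitely many outcomes, to their respective qubits and obtain $Z_1$ and $Z_2$. They output $U=f(Z_1,X^d)$ and $V=g(Z_2,Y^d)$.

**Definition 2 (CR-NISS).** The agents share a uniform $Z\in\{-1,1\}$, independent of the source. They output $U=f(Z,X^d)$ and $V=g(Z,Y^d)$.

A distribution is *feasible* if it is the total variation limit, as $d\to\infty$, of the output distributions of such protocols. The feasible sets for given $P_{X,Y},\mathcal U,\mathcal V$ are denoted by $\mathcal P_{EA}$ and $\mathcal P_{CR}$. Measuring both qubits in the computational basis yields a common uniform bit, so $\mathcal P_{CR}\subseteq\mathcal P_{EA}$.

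### B. Vector Schemes

Below, $x$ and $y$ range over $\{-1,1\}^d$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 3.** A *$k$-vector scheme* gives Alice numbers $a(u|x)$ and vectors $\alpha(u|x)\in\mathbb R^k$ satisfying
$$
\sum_u a(u|x)=1,\qquad \sum_u\alpha(u|x)=0,\qquad \|\alpha(u|x)\|\le a(u|x). \tag{1}
$$
It gives Bob numbers $b(v|y)$ and vectors $\beta(v|y)\in\mathbb R^k$ satisfying the same conditions. Its output is
$$
Q(u,v)=\mathbb E\Big[a(u|X^d)\,b(v|Y^d)+\big\langle\alpha(u|X^d),\beta(v|Y^d)\big\rangle\Big]. \tag{2}
$$

**Lemma 1.** Fix the blocklength $d$.

(i) The output distributions of CR-NISS protocols are exactly the outputs of $1$-vector schemes.

(ii) The output distribution of an EA-NISS protocol is the output of a $3$-vector scheme. This holds even if each agent's measurement depends on that agent's source sequence.

(iii) Every $3$-vector scheme that does not depend on $x,y$ is realized by an EA-NISS protocol.

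*Proof.* (i) A function of $z\in\{-1,1\}$ is affine. We may therefore write
$$
P(U=u|x,z)=a(u|x)+z\,\alpha(u|x),\qquad P(V=v|y,z)=b(v|y)+z\,\beta(v|y).
$$
These are probability distributions exactly when (1) holds for both agents. Multiplying and averaging gives (2).

(ii) The operators $A_{u|x}=\sum_zP(f(z,x)=u)\Lambda_{1,z}$ form a POVM for each $x$, whether or not $\Lambda_{1,z}$ depends on $x$. Define $B_{v|y}$ likewise. With $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ the Pauli matrices, write
$$
A_{u|x}=a(u|x)I+\alpha(u|x)\cdot\sigma,\qquad B_{v|y}^{\top}=b(v|y)I+\beta(v|y)\cdot\sigma. \tag{3}
$$
The eigenvalues of $aI+\alpha\cdot\sigma$ are $a\pm\|\alpha\|$, and transposition preserves POVMs. Hence the POVM conditions are exactly (1). Since $\operatorname{tr}\sigma_i=0$ and $\operatorname{tr}(\sigma_i\sigma_j)=2\delta_{ij}$,
$$
\langle\Phi^+|A\otimes B|\Phi^+\rangle=\tfrac12\operatorname{tr}(AB^\top)=ab+\langle\alpha,\beta\rangle .
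$$
Averaging over the source gives (2).

(iii) The agents measure the POVMs defined by (3) and output the outcomes. ∎

## III. Binary-Output NISS Scenarios

The following result contains Theorem 1 of [1], together with its extension to source-dependent measurements [1, Corollary 2].

**Theorem 1.** Let $P_{X,Y}$ be arbitrary, and suppose that $|\mathcal U|=2$ or $|\mathcal V|=2$. Then $\mathcal P_{EA}=\mathcal P_{CR}$. Moreover, every EA-NISS protocol, even one with source-dependent measurements, has the same output distribution as some CR-NISS protocol of the same blocklength.

*Proof.* By Lemma 1, it suffices to turn a $3$-vector scheme into a $1$-vector scheme with the same output. By symmetry, take $\mathcal U=\{-1,1\}$. Alice's two vectors sum to zero, so $\alpha(u|x)=u\,\alpha_x$ for some $\alpha_x\in\mathbb R^3$. By the triangle inequality, for each $y$ there is a vector $w_y$ with $\|w_y\|\le1$ and
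$$
\mathbb E\big[\alpha_{X^d}\,\big|\,Y^d=y\big]=w_y\;\mathbb E\big[\|\alpha_{X^d}\|\,\big|\,Y^d=y\big]. \tag{4}
$$
(Take $w_y=0$ if $y$ has probability zero.) Keep $a$ and $b$, and replace the vectors by the scalars
$$
\alpha'(u|x)=u\,\|\alpha_x\|,\qquad \beta'(v|y)=\langle w_y,\beta(v|y)\rangle .
$$
These still sum to zero over $u$ and over $v$. Also, $|\alpha'|=\|\alpha\|$ and $|\beta'|\le\|\beta\|$. So (1) holds for both agents. By (4),
$$
\mathbb E\big[\alpha'(u|X^d)\,\beta'(v|y)\,\big|\,Y^d=y\big]
=\mathbb E\big[\langle\alpha(u|X^d),\beta(v|y)\rangle\,\big|\,Y^d=y\big].
$$
Averaging over $y$ shows that the output (2) is unchanged. ∎

The classical protocol is explicit. Alice outputs $1$ with probability $a(1|x)+Z\|\alpha_x\|$, so the common bit selects one of the two eigenvalues of her operator $A_{1|x}$. Bob outputs $v$ with probability $b(v|y)+Z\langle w_y,\beta(v|y)\rangle$.

## IV. Non-Binary Output NISS Scenarios

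Throughout this section, $|\mathcal U|,|\mathcal V|\ge3$. Alice's vectors need no longer be collinear, and the following distribution from [7] shows the effect.

**Example 1.** Let $e_1,e_2,e_3\in\mathbb R^3$ be coplanar unit vectors at mutual angles of $120^\circ$. For $u,v\in\{1,2,3\}$, set $a(u)=b(v)=\frac13$, $\alpha(u)=e_u/3$ and $\beta(v)=-e_v/3$. Give any further symbols weight zero. The output is
$$
Q^*(u,v)=\frac{1-\langle e_u,e_v\rangle}{9}=\begin{cases}0,&u=v,\\ 1/6,&u\ne v.\end{cases}
$$
By Lemma 1(iii), $Q^*\in\mathcal P_{EA}$ for every source. If $X$ and $Y$ are independent, a CR-NISS protocol outputs an average of two product distributions, which has rank at most two. Since $Q^*$ has rank three, it is then not in $\mathcal P_{CR}$.

### A. Independent Sources

For large alphabets, $\mathcal P_{EA}$ itself has zero volume in the probability simplex. We therefore measure it by the Hausdorff measure $\mathcal H^D$ of its own dimension $D$. Put
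$$
M=|\mathcal U|-1,\qquad N=|\mathcal V|-1,\qquad r=\min\{3,M,N\},\qquad D=M+N+r(M+N-r).
$$
If either alphabet has at most four symbols, then $D=|\mathcal U||\mathcal V|-1$, and $\mathcal H^D$ is ordinary volume in the simplex.

**Theorem 2.** Let $X$ and $Y$ be independent, and let $|\mathcal U|,|\mathcal V|\ge3$. Then $\mathcal P_{EA}$ has Hausdorff dimension $D$, and
$$
\mathcal H^D(\mathcal P_{CR})=0<\mathcal H^D(\mathcal P_{EA}).
$$

For a distribution $Q$, define $C_Q(u,v)=Q(u,v)-Q_U(u)Q_V(v)$. Every row and column of this matrix sums to zero.

**Lemma 2.** Let $C_Q$ have rank at most $k$ and operator norm $s$. Then $C_Q(u,v)=\langle\alpha(u),\beta(v)\rangle$ for vectors in $\mathbb R^k$ of length at most $\sqrt s$, with $\sum_u\alpha(u)=\sum_v\beta(v)=0$.

*Proof.* Take a singular value decomposition $C_Q=\sum_js_jp_jq_j^\top$ with all $s_j>0$. Set $\alpha(u)=(\sqrt{s_j}\,p_j(u))_j$ and $\beta(v)=(\sqrt{s_j}\,q_j(v))_j$, padded with zeros. The $p_j$ lie in the column space of $C_Q$, so their entries sum to zero. They are orthonormal, so $\sum_jp_j(u)^2\le1$. The same holds for the $q_j$. ∎

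*Proof of Theorem 2.* Let $\mathcal S_k=\{Q:\operatorname{rank}C_Q\le k\}$, which is a closed set. By independence, (2) becomes
$$
Q(u,v)=\bar a(u)\bar b(v)+\langle\bar\alpha(u),\bar\beta(v)\rangle,
$$
where bars denote averages over the source. Summing over $v$ or $u$ gives $\bar a=Q_U$ and $\bar b=Q_V$, so $Q\in\mathcal S_k$. By Lemma 1,
$$
\mathcal P_{CR}\subseteq\mathcal S_1,\qquad \mathcal P_{EA}\subseteq\mathcal S_3 .
$$

Conversely, let $Q\in\mathcal S_3$ be close enough to the uniform distribution. Its marginals are then nearly uniform, and $C_Q$ is nearly zero. The vectors of Lemma 2 therefore satisfy (1) with $a=Q_U$ and $b=Q_V$. By Lemma 1(iii), $Q\in\mathcal P_{EA}$.

It remains to count dimensions. Use $(Q_U,Q_V,C_Q)$ as smooth coordinates for $Q$. The marginals contribute $M+N$ parameters. The matrix $C_Q$ is determined by its leading $M\times N$ block, which is subject to no linear constraint and has the same rank. The $M\times N$ matrices of rank $j$ form a manifold of dimension $j(M+N-j)$ whose closure contains $0$. This dimension is strictly increasing for $0\le j\le\min\{M,N\}$.

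Hence $\mathcal P_{EA}$ lies in finitely many manifolds of dimension at most $D$, and it contains a nonempty open piece of the $D$-dimensional one. Since $r\ge2$, the set $\mathcal P_{CR}$ lies in two manifolds of dimension less than $D$. ∎

### B. Dependent Sources

Theorem 2 of [1] is stated without the independence hypothesis. In that form it is false. For instance, if $X=Y$ is uniform, the agents have unlimited common randomness, and both feasible sets are the whole simplex. In fact, the statement fails for every dependent source.

**Proposition 1.** If the binary variables $X$ and $Y$ are dependent, then $\mathcal P_{CR}$ contains a neighborhood of the uniform distribution in the simplex. In particular, it has positive measure within $\mathcal P_{EA}$.

*Proof.* Since $X$ and $Y$ are binary and dependent, $c=\operatorname{Cov}(X,Y)\neq0$. Given $Q$, apply Lemma 2 with $k=|\mathcal U|$. Let $\tilde X,\tilde Y\in\mathbb R^k$ be the first $k$ samples with their means subtracted. Alice outputs $u$ and Bob outputs $v$ with respective probabilities
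$$
Q_U(u)+\langle\alpha(u),\tilde X\rangle,\qquad Q_V(v)+c^{-1}\langle\beta(v),\tilde Y\rangle .
$$
Each family sums to one. Both are nonnegative when $Q$ is close enough to uniform, because $\tilde X$ and $\tilde Y$ are bounded. Since $\mathbb E\tilde X=\mathbb E\tilde Y=0$ and $\mathbb E[\tilde X\tilde Y^\top]=cI$, the output distribution is $Q_UQ_V+C_Q=Q$. ∎

The quantum advantage itself survives under a support condition.

**Proposition 2.** If $P_{X,Y}(x,y)>0$ for all four pairs $(x,y)$, and $|\mathcal U|,|\mathcal V|\ge3$, then $Q^*\in\mathcal P_{EA}\setminus\mathcal P_{CR}$.

The proof is given in the Appendix. Neither theorem depends on it.

## V. Conclusion

A Bell state and a common bit were shown to differ only in the dimension of the vectors in (2). When one output is binary, three dimensions can be reduced to one for every source, which gives a short proof of a stronger form of the first theorem of [1]. When both outputs have at least three values, a dimension count proves the measure-zero theorem for independent sources, and these are exactly the binary sources for which it holds. For such outputs the inclusion is also strict for all binary sources of full support. We have not settled strictness for sources with exactly one zero entry.

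## Appendix: Proof of Proposition 2

Let $\mu=\min_{x,y}P_{X,Y}(x,y)>0$, and fix an integer $K\ge1+1/(2\mu^2)$. We first show that, for every $d$ and all nonnegative functions $\varphi,\psi$,
$$
\mathbb E\big[(\varphi(X^d)\psi(Y^d))^K\big]\ge\big(\mathbb E\varphi(X^d)\,\mathbb E\psi(Y^d)\big)^K. \tag{5}
$$
This is a crude form of reverse hypercontractivity [11], [12], proved here for completeness.

Take $d=1$. If either mean is zero, the claim is trivial, so normalize to $\mathbb E\varphi=\mathbb E\psi=1$. Put $s=\max\varphi-1\ge0$, $t=\max\psi-1\ge0$ and $W=\varphi(X)\psi(Y)$. Every source symbol has probability at least $\mu$, so $\varphi-1\in[-s/\mu,s]$ and $\psi-1\in[-t/\mu,t]$. Hence
$$
\mathbb EW-1=\mathbb E[(\varphi-1)(\psi-1)]\ge-st/\mu .
$$
Bernoulli's inequality gives $W^K\ge1+K(W-1)$ everywhere. With probability at least $\mu$, both functions take their maximum values. There $W-1\ge s+t$, and the binomial theorem improves the bound by at least $\binom K2(s+t)^2\ge2K(K-1)st$. Therefore
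$$
\mathbb EW^K\ge1-Kst/\mu+2\mu K(K-1)st\ge1 .
$$
For general $d$, condition on the first $d-1$ pairs and apply the case $d=1$ to the last pair. Then apply the induction hypothesis to the averages of $\varphi$ and $\psi$ over their last coordinates. This proves (5).

Now consider a CR-NISS protocol, and let $R_z$ be its output distribution given $Z=z$. Apply (5) to $\varphi(x)=P(U=u|x,z)$ and $\psi(y)=P(V=v|y,z)$. Since $\varphi\psi\ge(\varphi\psi)^K$, we obtain
$$
R_z(u,v)\ge\big(R_{z,U}(u)\,R_{z,V}(v)\big)^K. \tag{6}
$$

Suppose that $Q^*\in\mathcal P_{CR}$, and pass to a subsequence of protocols along which $R_1$ and $R_{-1}$ converge. As $K$ does not depend on $d$, the limits satisfy (6), and their average is $Q^*$. By (6), the support of each limit is a product set $\mathcal A\times\mathcal B$. This set lies in the support of $Q^*$, so $\mathcal A$ and $\mathcal B$ are disjoint subsets of $\{1,2,3\}$, and $|\mathcal A||\mathcal B|\le2$. The two supports thus cover at most four pairs, whereas $Q^*$ is positive on six. This contradiction shows that $Q^*\notin\mathcal P_{CR}$. Example 1 shows that $Q^*\in\mathcal P_{EA}$. ∎
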